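# Accelerated Linear Convergence at Every Sample Size for Estimating Structured Transition Matrices in High-dimensional Vector Autoregressive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient methods for estimating a convexly constrained transition matrix from $n$ steps of a $d$-dimensional Gaussian vector autoregressive (VAR) model. Existing guarantees for projected gradient descent (PGD) require $n\gtrsim\kappa^2\omega^2$ and give the contraction factor $1-c/\kappa$. Here $\kappa$ is the condition number of the spectral density and $\omega$ is the Gaussian width of the descent cone. We remove the sample requirement altogether. For every $n\ge1$ and every convex regularizer, an accelerated method with a spectral norm safeguard converges with factor $1-c/\sqrt\kappa$ to an error of order $\omega(\sqrt n+\sqrt d)/n$. A second variant reaches a smaller error adapted to the cone. For sparse networks of bounded average degree, it needs order $\log d$ samples where the earlier theory needs at least order $d$. We also show that the error $\omega(\sqrt n+\sqrt d)/n$ is optimal among all methods that solve at most $e^{c\omega^2}$ convex subproblems over the constraint set. In particular, the previously claimed error $\omega/\sqrt n$ fails in general when $n\ll d$.

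## 1 Introduction

VAR models are a standard tool for inferring interactions among many time series in economics, biology and signal processing. Their classical theory assumes a long record and a small dimension [2]. When the record is short, one has to exploit structure in the transition matrix. Statistical guarantees were obtained for sparse matrices in [3, 4, 15] and for row-separable norms in [5]. Tyagi and Efimov [6] treated least squares over an arbitrary closed convex set.

The computational side was studied by Lv, Cui and Liu [1], who carried the analysis of [8] over to time series. Their main theorem asserts that if $n\gtrsim\kappa^2\omega^2$, then PGD converges with factor $1-1/(2\kappa)$ to an error of order $\omega/\sqrt n$. Tyagi and Efimov [6, Remark 2] could not validate an inequality used in that proof, and noted that without it Talagrand's $\gamma_1$-functional enters the error. The most recent PGD guarantee, by Ruwanpathirana, Tyagi and Wang [7], has this functional in both the error and the sample requirement.

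The requirement $n\gtrsim\omega^2$ is restrictive. We have $\omega^2\gtrsim d$ for the nuclear norm at any nonzero matrix, and for the $l_1$-norm as soon as each series has one nonzero coefficient. In these basic examples, the PGD guarantees apply only when $n\gtrsim d$, where the loss is strongly convex anyway.

In this paper, we first prove linear convergence with no condition on the sample size (Theorem 1). The main observation is that the assumptions of [1] already bound the spectral norm of the transition matrix. An error with large Frobenius norm and bounded spectral norm is spread over many directions, so each time step measures it many times. This yields enough curvature at and above the statistical error, even when the restricted eigenvalue over the descent cone is zero. The same theorem reduces the dependence of the iteration count on the condition number from $\kappa$ to $\sqrt\kappa$.

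We then determine the correct statistical error. Proposition 1 gives a counterexample to the error bound of [1], so that bound has to be corrected before it can be extended. Theorem 2 shows that our corrected error is optimal for all methods that use the constraint set as a black box.

## 2 Problem formulation

We observe a stationary trajectory $x_0,\dots,x_n\in\mathbb R^d$ of
$$x_{t+1}=\Gamma_\star^Tx_t+e_{t+1},\qquad e_t\overset{iid}\sim\mathcal N(0,\Sigma_e).\tag{1}$$
Let $X,Y,E\in\mathbb R^{n\times d}$ have rows $x_{t-1}^T$, $x_t^T$, $e_t^T$ for $1\le t\le n$, so that $Y=X\Gamma_\star+E$. Given a finite convex regularizer $\mathcal R$, we consider
$$\min_{\Gamma\in\mathcal K}\ f_n(\Gamma)=\frac1{2n}\|Y-X\Gamma\|_F^2,\qquad \mathcal K=\{\Gamma:\mathcal R(\Gamma)\le\mathcal R(\Gamma_\star)\}.\tag{2}$$
Every closed convex set containing $\Gamma_\star$ has this form, with $\mathcal R$ the distance to the set. Let $\mathcal C$ be the closed conic hull of $\mathcal K-\Gamma_\star$, and put $\mathcal T=\{V\in\mathcal C:\|V\|_F\le1\}$.

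We write $\|\cdot\|$ and $\|\cdot\|_*$ for the spectral and nuclear norms. Distances and projections $\mathcal P$ refer to the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change between occurrences. The matrices $G,G'\in\mathbb R^{n\times d}$ and $W\in\mathbb R^{d\times d}$ are independent and have i.i.d. standard normal entries.

## 3 Structured transition matrices estimation via accelerated PGD

We work under the two standing assumptions of [1].

**Assumption 1** (Stability). *The spectral radius of $\Gamma_\star$ is less than one.*

**Assumption 2** (Boundedness). *The spectral density $f_x(\vartheta)=\frac1{2\pi}\sum_{l\in\mathbb Z}\mathbb E[x_tx_{t+l}^T]e^{-il\vartheta}$ satisfies $\kappa_{\min}I\preceq2\pi f_x(\vartheta)\preceq\kappa_{\max}I$ for all $\vartheta$, where $\kappa_{\min}>0$.*

Fix $\sigma\ge\|\Sigma_e\|^{1/2}$ and define
$$\kappa=\frac{\kappa_{\max}}{\kappa_{\min}},\qquad B=\frac{\sigma}{\sqrt{\kappa_{\min}}},\qquad\mathcal B=\{\Gamma:\|\Gamma\|\le B\}.$$

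**Lemma 1.** *The covariance matrix of any block of consecutive states has its eigenvalues in $[\kappa_{\min},\kappa_{\max}]$. Moreover, $\Gamma_\star\in\mathcal B$.*

The first statement is [4, Proposition 2.3]. Applied to $(x_0,x_1)$, it gives $\sigma^2\ge\operatorname{Var}(v^Tx_1-(\Gamma_\star v)^Tx_0)\ge\kappa_{\min}\|\Gamma_\star v\|_2^2$ for every unit vector $v$. This is the second statement.

We use the ball $\mathcal B$ either as a constraint or through the penalized loss
$$F(\Gamma)=f_n(\Gamma)+\frac\beta2\operatorname{dist}^2(\Gamma,\mathcal B),\qquad\nabla F(\Gamma)=\frac1nX^T(X\Gamma-Y)+\beta(\Gamma-\mathcal P_{\mathcal B}\Gamma).$$
The map $\mathcal P_{\mathcal B}$ clips the singular values at $B$. The update below is a known form of Nesterov's method whose iterates all stay feasible [10–12].

> **Algorithm 1** Accelerated PGD for structured transition matrices estimation
>
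> **Input:** closed convex set $\mathcal Q$, point $\Gamma_0=Z_0\in\mathcal Q$, parameters $\alpha,L,\beta$, iteration number $K$. Set $\theta=\sqrt{\alpha/L}$.
>
> **for** $k=0$ **to** $K-1$ **do**
>
> $\qquad H_k=(\Gamma_k+\theta Z_k)/(1+\theta)$
>
> $\qquad Z_{k+1}=\mathcal P_{\mathcal Q}\big((1-\theta)Z_k+\theta H_k-\tfrac\theta\alpha\nabla F(H_k)\big)$
>
> $\qquad\Gamma_{k+1}=(1-\theta)\Gamma_k+\theta Z_{k+1}$
>
> **Output:** $\Gamma_K$

The Gaussian width of a set is $\omega(\mathcal S)=\mathbb E\sup_{V\in\mathcal S}\langle V,W\rangle$, and we write $\omega=\omega(\mathcal T)$. This differs by at most one from the width of the spherical section used in [1]. We also need the *product width*
$$w_n=\frac1n\,\mathbb E\sup_{V\in\mathcal T}\langle V,G^TG'\rangle ,$$
which depends only on $n$ and the cone. For $u\ge1$, set
$$\varepsilon_n=w_n+\frac{\omega+u}{\sqrt n},\qquad\bar\varepsilon_n=\frac{2(\omega+u)(\sqrt n+\sqrt d)}n.$$
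Conditioning on $G$ and using the Sudakov–Fernique inequality gives $nw_n\le\omega\,\mathbb E\|G\|\le\omega(\sqrt n+\sqrt d)$. Hence $\varepsilon_n\le\bar\varepsilon_n$.

Our main result is the following.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Consider the model (1) under Assumptions 1 and 2, with any $n\ge1$ and $1\le u\le\sqrt n$. Put*
$$\alpha=\frac{\kappa_{\min}}{1440},\qquad\beta_n=9\kappa_{\max}\big(1+\sqrt{d/n}\big)^2,$$
*and run Algorithm 1 in one of the following variants.*

| Variant | Sample requirement | $\mathcal Q$ | $\beta$ | $L$ | $\varepsilon$ |
|---|---|---|---|---|---|
| (a) | none | $\mathcal K\cap\mathcal B$ | $0$ | $\kappa_{\max}$ | $\bar\varepsilon_n$ |
| (b) | none | $\mathcal K$ | $\beta_n$ | $2\beta_n$ | $\varepsilon_n$ |
| (c) | $n\ge C_0^2\kappa(\omega+u)^2$ | $\mathcal K$ | $0$ | $\kappa_{\max}$ | $\varepsilon_n$ |

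*Then, with probability at least $1-5e^{-u^2}$, for all $\Gamma_0\in\mathcal Q$ and all $k\ge0$,*
$$\|\Gamma_k-\Gamma_\star\|_F\le\frac2\theta\Big(1-\frac\theta4\Big)^k\max\{\|\Gamma_0-\Gamma_\star\|_F,\xi\}+4\xi,\qquad\xi=C_0\frac{\sigma\sqrt{\kappa_{\max}}}{\kappa_{\min}}\,\varepsilon.\tag{3}$$
*Here $1/\theta\asymp\sqrt\kappa$ in (a) and (c), and $1/\theta\asymp\sqrt{\kappa(1+d/n)}$ in (b).*

**Remark 1** (The three variants). Variant (a) has a dimension-free rate at every sample size, but it projects onto an intersection. Variant (b) needs only $\mathcal P_{\mathcal K}$ and one singular value decomposition per step. It reaches the smaller error $\varepsilon_n$, at the price of a factor $\sqrt{1+d/n}$ in the iteration count. Variant (c) uses the same operations as PGD and lowers the sample requirement of [1] from $\kappa^2\omega^2$ to $\kappa\omega^2$. Unlike PGD, all variants take $\kappa_{\min}$ as an input, and (a) and (b) also take $\sigma$.

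Some safeguard is necessary for small $n$. If $\mathcal K$ consists of the matrices supported on one column and $n<d$, then PGD never changes the component of the initial error that lies in $\ker X$.

**Remark 2** (Sharpness). For $n\ge d$ we have $\bar\varepsilon_n\le4(\omega+u)/\sqrt n$. Thus (3) has the error claimed in [1], with the same dependence on $\sigma,\kappa_{\min},\kappa_{\max}$, even though $n$ may be far below $\omega^2$. For $n<d$, Section 4 shows that the additional term cannot be removed.

**Remark 3** (Comparison with related works). The papers [6, 7] assume a zero initial state and isotropic sub-Gaussian noise. Their bounds involve $J=\sum_{j\ge0}\|\Gamma_\star^j\|$ and the $\gamma_1$-functional of the spherical section of $\mathcal C$ in the spectral norm. With full observations, [7, Theorem 2] requires $n\gtrsim J^4\omega^2+J^2\gamma_1$. It gives the factor $1-c/J^2$ and the error $J^3(\omega/\sqrt n+\gamma_1/n)$.

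For Gaussian noise, Theorem 1 applies in that setting with $\kappa_{\max}=J^2$ and $\kappa_{\min}=(1+\|\Gamma_\star\|)^{-2}\ge J^{-2}$; see Remark 4. Mixed-tail chaining [22, Theorem 3.5] gives $w_n\lesssim(\omega+1)/\sqrt n+\gamma_1/n$. So variant (c) is never worse in order. When $\|\Gamma_\star\|=O(1)$, it needs only $n\gtrsim J^2\omega^2$, has the factor $1-c/J$, and has $J$ in place of $J^3$ in the error. Variants (a) and (b) drop the sample requirement. The results of [6], including their localized form, concern the exact minimizer and give no convergence rate.

Curvature and smoothness conditions with a tolerance were used to analyze gradient methods in [9]. Accelerated linear rates for sparse recovery appear in [13, 14]. These analyses rely on restricted eigenvalue or exact recovery conditions, which we do not need.

**Remark 4** (Extension). The proof uses the model only through the following facts: $(X,E)$ is centered and jointly Gaussian, and
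$$\mathbb EX^TE=0,\quad\kappa_{\min}I\preceq\operatorname{Cov}(\operatorname{vec}X)\preceq\kappa_{\max}I,\quad\operatorname{Cov}(\operatorname{vec}E)\preceq\sigma^2I,\quad\|\Gamma_\star\|\le B.$$
It therefore covers a zero initial state, after the zero row is discarded. It also covers multi-task regression, with $\sigma$ enlarged if necessary.

Likewise, $\mathcal T$ may be replaced by any compact subset of the unit Frobenius ball that contains $\{\Delta/\xi:\Delta\in\mathcal K-\Gamma_\star,\ \|\Delta\|_F\le\xi\}$. This gives a localized bound when the constraint level is not tuned exactly.

The gain in sample size is clearest for sparse networks.

**Corollary 1.** *Under Assumptions 1 and 2, let $\Gamma_\star$ have $s_\star\ge1$ nonzero entries and let $\mathcal R$ be the entrywise $l_1$-norm. If $d\ge3$ and $n\ge\log d$, then with probability at least $1-5/d$ variant (b) satisfies (3) with*
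$$\xi\le C\frac{\sigma\sqrt{\kappa_{\max}}}{\kappa_{\min}}\sqrt{\frac{s_\star\log d}n}.$$

Suppose $\kappa$ and $B$ are bounded. The squared error per series, $\xi^2/d$, is then small once $n\gg(s_\star/d)\log d$, whereas [1, 7] require at least $n\gtrsim s_\star$. Only the average degree $s_\star/d$ matters. Equation-by-equation analyses such as [15] require each equation to be sparse.

A restricted eigenvalue bound over $\mathcal C$ would not give this result. For $n<d$, take a unit vector $v\in\ker X$ with at most $n+1$ nonzero entries, and put
$$V=[v,0,\dots,0]-s_\star^{-1}\sqrt{n+1}\,\operatorname{sign}(\Gamma_\star).$$
Then $V\in\mathcal C$. If $n\ll s_\star$, we have $\|V\|_F\approx1$, yet $\mathbb E\|XV\|_F^2/n\le\kappa_{\max}(n+1)/s_\star\ll\kappa_{\max}$.

## 4 Lower bounds for structured transition matrices estimation

We begin with PGD and least squares. Let $\Gamma^+=\mathcal P_{\mathcal K}(\Gamma_\star-\nabla f_n(\Gamma_\star)/\kappa_{\max})$ be the first PGD iterate when the method starts at the true matrix.

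**Proposition 1.** *(i) If $\Gamma_\star=0$, $\Sigma_e=I$, $\kappa_{\max}=1$ and $\mathcal K$ is any closed convex cone, then $\mathbb E\|\Gamma^+\|_F\ge w_n/2$.*

*(ii) Let $d=3m$ with $m\ge C$, and let $\kappa,s\ge1$ satisfy $\kappa s^2\le\min\{n,m\}$. There is an instance with $\kappa_{\min}=1$, $\kappa_{\max}=\sigma^2=\kappa$ and $\omega\le3s$ in which, with probability at least $1/3$,*
$$\|\Gamma^+-\Gamma_\star\|_F\ge\frac{s\sqrt{\max\{n,m\}}}{3n},\qquad\|\hat\Gamma-\Gamma_\star\|_F\ge\frac{\sigma\sqrt{\kappa_{\max}}}{\kappa_{\min}}\cdot\frac{s\sqrt{\max\{n,m\}}}{72n}$$
*for every solution $\hat\Gamma$ of (2).*

**Remark 5** (The error bound of [1]). Take $\kappa=s=1$, and fix first $u$ and then $n$ as large constants. Theorem 1 of [1] would bound $\|\Gamma^+-\Gamma_\star\|_F$ independently of $d$ with probability above $2/3$. Part (ii) shows that this quantity is at least of order $\sqrt d$ with probability $1/3$. Hence that theorem is false as stated.

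Part (i) shows that the product width enters the error of PGD for every cone. Part (ii) also shows that least squares attains the prefactor in (3).

One might hope that a different algorithm avoids the term $\omega\sqrt d/n$. To formulate this question, call a *query* a lower semicontinuous, strictly convex function $\phi:\mathbb R^{d\times d}\to(-\infty,\infty]$ with $\phi(0)<\infty$. Its answer is the minimizer of $\phi$ over $\mathcal K$. Projections onto $\mathcal K$ or $\mathcal K\cap\mathcal B$, preconditioned projections and proximal steps are all queries. A *black-box method* is a measurable, possibly randomized procedure that sees the whole trajectory and learns about $\mathcal K$ only through adaptively chosen queries. Its other computations are unrestricted.

**Theorem 2.** *Let $d$ be even, $n\ge1$ and $C\le s\le d$. Consider a black-box method that makes at most $e^{cs^2}$ queries and outputs $\hat\Gamma$. There are a matrix $\Gamma_\star$ with $\|\Gamma_\star\|\le1/2$ and a norm $\mathcal R$ with $\omega\le s$ such that, for $\Sigma_e=I$, with probability at least $1/2$,*
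$$\|\hat\Gamma-\Gamma_\star\|_F\ge c\min\Big\{\sqrt d,\ \frac{s(\sqrt n+\sqrt d)}n\Big\}.\tag{4}$$

**Remark 6** (Optimality). These instances satisfy Assumption 2 with $\kappa_{\min}=4/9$ and $\kappa_{\max}=4$. The iterates of variant (a) stay in $\mathcal B$, which has diameter $O(\sqrt d)$. So variant (a) attains the right side of (4), up to a constant, with $O(\log(nd))$ queries, for every $n\ge1$. Theorem 2 is a worst-case statement about black-box methods. It does not restrict methods designed for a particular regularizer.

# Supplementary Material

We use the following standard Gaussian facts; see [18].

- The Sudakov–Fernique inequality, and the bound $\mathbb E\|G\|\le\sqrt n+\sqrt d$.
- Sudakov minoration: an $\eta$-separated subset of $\mathcal S$ has at most $\exp(C\omega(\mathcal S)^2/\eta^2)$ points.
- Gaussian concentration: an $\ell$-Lipschitz function of a standard Gaussian vector deviates from its mean, or from its median, by $t$ in a given direction with probability at most $e^{-t^2/(2\ell^2)}$.

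Throughout, $p=u^2$. By Markov's inequality, a random variable exceeds $e$ times its $L^p$ norm with probability at most $e^{-u^2}$. The constants $C$ never depend on $C_0$.

## A Proof of main theorems

### A.1 Proof of Theorem 1

Note that $\xi=C_0\sqrt\kappa B\varepsilon$, and that $\varepsilon\ge\varepsilon_n$ and $\Gamma_\star\in\mathcal Q$ in all variants. Define
$$D(\Delta)=\frac1{2n}\|X\Delta\|_F^2+\frac\beta2\operatorname{dist}^2(\Gamma_\star+\Delta,\mathcal B).$$
The first lemma reduces the theorem to three conditions on the data.

**Lemma 2.** *Suppose that all $\Delta,\Delta'\in\mathcal Q-\Gamma_\star$ satisfy*
$$\tfrac1n|\langle\Delta,X^TE\rangle|\le\tfrac12\alpha\xi\max\{\|\Delta\|_F,\xi\},\tag{I}$$
$$D(\Delta)\ge\alpha(\|\Delta\|_F^2-\xi^2),\tag{II}$$
$$\tfrac1n\|X(\Delta-\Delta')\|_F^2+\beta\|\Delta-\Delta'\|_F^2\le L\|\Delta-\Delta'\|_F^2+\tfrac{L\theta}8\max\{\|\Delta\|_F,\|\Delta'\|_F,\xi\}^2.\tag{III}$$
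*Then (3) holds.*

The next two lemmas remove the temporal dependence and bound the resulting processes.

**Lemma 3.** *Let $P,Q\in\mathbb R^{n\times d}$ be centered and jointly Gaussian, with $\operatorname{Cov}(\operatorname{vec}P)\preceq a^2I$ and $\operatorname{Cov}(\operatorname{vec}Q)\preceq b^2I$. For every convex $\Psi:\mathbb R^{d\times d}\to[0,\infty)$,*
$$\mathbb E\Psi(P^TQ-\mathbb EP^TQ)\le\mathbb E\Psi(2ab\,G^TG').$$

**Lemma 4.** *Let $\mathcal S\ni0$ be a compact set of $d\times d$ matrices with Frobenius norms at most $r$ and spectral norms at most $b$. Put $h=\omega(\mathcal S)+ru$. Then*
$$\Big\|\sup_{V\in\mathcal S}\big|\|GV\|_F^2-n\|V\|_F^2\big|\Big\|_{L^p}+\Big\|\sup_{V\in\mathcal S}|\langle GV,G'V\rangle|\Big\|_{L^p}\le Ch(r\sqrt n+h),\tag{5}$$
$$\Big\|\sup_{V\in\mathcal S}|\langle GV,G'V\rangle|\Big\|_{L^p}\le Cbh(\sqrt n+\sqrt d).\tag{6}$$
*In addition,*
$$\Big\|\sup_{V\in\mathcal T}\langle V,G^TG'\rangle\Big\|_{L^p}\le Cn\varepsilon_n.\tag{7}$$

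The following lemma is the key step. It provides curvature with no condition on $n$.

**Lemma 5.** *Let $\delta(\Delta)=\operatorname{dist}(\Delta,2\mathcal B)$ and $\xi\ge C_0\sqrt\kappa B\varepsilon_n$, with $C_0$ large enough. With probability at least $1-2e^{-u^2}$, we have $\|X\|^2\le n\beta_n$ and*
$$\tfrac1n\|X\Delta\|_F^2+\beta_n\delta(\Delta)^2\ge2\alpha\xi^2\qquad\text{for all }\Delta\in\xi\mathcal T\text{ with }\|\Delta\|_F=\xi.\tag{8}$$

We now verify the three conditions, taking $C_0$ sufficiently large.

**Condition (I).** Since $e_t$ is independent of $x_{t-1}$, we have $\mathbb EX^TE=0$. Apply Lemma 3 to $(X,\pm E)$ with $\Psi(Z)=(\sup_{V\in\mathcal T}\langle V,Z\rangle)^p$, and then use (7). With probability at least $1-2e^{-u^2}$,
$$\sup_{V\in\mathcal T}\tfrac1n|\langle V,X^TE\rangle|\le C\sigma\sqrt{\kappa_{\max}}\,\varepsilon_n\le\frac C{C_0}\kappa_{\min}\xi\le\frac{\alpha\xi}2.$$
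This gives (I), because $\Delta/\max\{\|\Delta\|_F,\xi\}\in\mathcal T$.

**Condition (II).** The condition is trivial for $\|\Delta\|_F\le\xi$. The function $\operatorname{dist}(\Gamma_\star+\cdot,\mathcal B)$ is convex and vanishes at zero, so $D(t\Delta)\ge t^2D(\Delta)$ for $t\ge1$. As $\mathcal Q$ is convex, it suffices to prove $D(\Delta)\ge\alpha\xi^2$ for $\Delta\in\mathcal Q-\Gamma_\star$ with $\|\Delta\|_F=\xi$.

By Lemma 1, $\mathcal B-\Gamma_\star\subseteq2\mathcal B$, so $\delta(\Delta)\le\operatorname{dist}(\Gamma_\star+\Delta,\mathcal B)$. Lemma 5 therefore proves the claim in (b). It also proves it in (a), where $\delta(\Delta)=0$.

For (c), Lemma 1 lets us write, on an enlarged probability space,
$$X=X_1+\sqrt{\kappa_{\min}}\,G,\qquad X_1\text{ centered Gaussian and independent of }G.\tag{9}$$
Then $\mathbb EX^TG=n\sqrt{\kappa_{\min}}I$. Apply Lemma 3 to $(X,G)$ with $\Psi(Z)=\sup_{V\in\mathcal T}|\langle VV^T,Z\rangle|^p$, and use (5) with $h=\omega+u\le\sqrt n/(C_0\sqrt\kappa)$. With probability at least $1-2e^{-u^2}$, every $V\in\mathcal T$ of norm one satisfies
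$$\langle XV,GV\rangle\ge n\sqrt{\kappa_{\min}}-C\sqrt{\kappa_{\max}}\,h\sqrt n\ge\tfrac n2\sqrt{\kappa_{\min}},\qquad\|GV\|_F^2\le2n.$$
The Cauchy–Schwarz inequality gives $\|XV\|_F^2/(2n)\ge\kappa_{\min}/16\ge\alpha$, as required.

**Condition (III).** In (b), this follows from $\|X\|^2\le n\beta_n$, which is part of Lemma 5. In (a) and (c) we have $\beta=0$, $L\theta=\sqrt{\alpha\kappa_{\max}}$ and $\mathbb E\|XV\|_F^2/n\le L\|V\|_F^2$. It remains to bound
$$\Omega(\mathcal S)=\frac1n\sup_{V\in\mathcal S}\big|\|XV\|_F^2-\mathbb E\|XV\|_F^2\big|$$
for $\mathcal S=\mathcal S_0-\mathcal S_0$, where $\mathcal S_0=\{\Delta\in\mathcal Q-\Gamma_\star:\|\Delta\|_F\le\xi\}$. For this set we may take $r=2\xi$, and then $h\le2\xi(\omega+u)$. Lemma 3, applied to $(X,X)$, gives
$$\|\Omega(\mathcal S)\|_{L^p}\le\frac{2\kappa_{\max}}n\Big\|\sup_{V\in\mathcal S}|\langle GV,G'V\rangle|\Big\|_{L^p}.$$
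In (a), we may take $b=2B$, and (6) bounds the right side by $C\kappa_{\max}B\xi\bar\varepsilon_n$. In (c), (5) bounds it by $C\kappa_{\max}\xi^2(\omega+u)/\sqrt n$. Both bounds are at most $C\kappa_{\max}\xi^2/(C_0\sqrt\kappa)$.

Hence $\Omega(\mathcal S)\le L\theta\xi^2/8$ with probability at least $1-e^{-u^2}$. This is (III) for $\Delta,\Delta'\in\mathcal S_0$. The general case follows by multiplying both matrices by $\xi/\max\{\|\Delta\|_F,\|\Delta'\|_F,\xi\}$.

In each variant, the failure probabilities sum to at most $5e^{-u^2}$. Lemma 2 completes the proof. ∎

### A.2 Proof of Theorem 2

We attach a hidden spike to a known convex body, a classical device in oracle lower bounds [20]. Here the body is a nuclear norm ball, chosen so that the trajectory does not reveal the spike.

**Construction.** Put $m=d/2$, $N=n+1$ and $q=\min\{N,m\}$. For a small absolute constant $c_1$, set
$$\tau=c_1\min\Big\{\frac1{\sqrt m},\frac s{\sqrt{mNq}}\Big\},\qquad\rho=\frac{s\tau\sqrt m}{48}.$$
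Let $\Theta\in\mathbb R^{m\times m}$ have i.i.d. $\mathcal N(0,\tau^2)$ entries, and define
$$\Gamma_\star=\begin{pmatrix}0&\Theta\\0&0\end{pmatrix},\qquad\mathcal K_0=\{Z:\|Z\|_*\le\rho\},\qquad\mathcal K=\operatorname{conv}(\mathcal K_0\cup\{\pm\Gamma_\star\}).$$
Let $\mathcal R$ be the norm with unit ball $\mathcal K$. The event
$$\mathcal G=\{\|\Theta\|_F\ge\tau m/2,\ \|\Theta\|\le3\tau\sqrt m\}$$
has probability tending to one as $m\to\infty$.

On $\mathcal G$ we have $\|\Gamma_\star\|\le3c_1\le1/2$. Since $s\le2m$, we also have $\rho\|\Gamma_\star\|\le\tau^2m^2/8\le\|\Gamma_\star\|_F^2/2$. Thus $\Gamma_\star$ maximizes $\langle\Gamma_\star,\cdot\rangle$ over $\mathcal K$, so $\mathcal R(\Gamma_\star)=1$. The same inequality gives $\|Z-\Gamma_\star\|_F\ge\|\Gamma_\star\|_F/2$ for all $Z\in\mathcal K_0$.

Every element of $\mathcal T$ therefore has the form $\lambda(Z-\Gamma_\star)$ with $Z\in\mathcal K_0$ and $0\le\lambda\le2/\|\Gamma_\star\|_F$. Consequently
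$$\omega\le\frac{2\rho\,\mathbb E\|W\|}{\|\Gamma_\star\|_F}+2\le\frac s4+2\le s.$$

**The posterior.** Write $x_t=(a_t,b_t)\in\mathbb R^m\times\mathbb R^m$. The $a_t$ are i.i.d. standard Gaussian, and $b_t$ equals $\Theta^Ta_{t-1}$ plus independent standard Gaussian noise. Let $\mathcal D$ consist of the trajectory, the vector $a_{-1}$ and the internal randomness of the method. Let $A\in\mathbb R^{N\times m}$ have rows $a_{-1}^T,\dots,a_{n-1}^T$.

Given $\mathcal D$, the columns of $\Theta$ are independent Gaussian vectors with covariance $\Pi=(\tau^{-2}I+A^TA)^{-1}\preceq\tau^2I$. The conditional mean $M=\Pi A^T[b_0,\dots,b_n]^T$ has rank at most $q$, and
$$\mathbb E\|M\|_F^2=m\,\mathbb E\operatorname{tr}(\tau^2I-\Pi)\le m\tau^4\,\mathbb E\|A\|_F^2=\tau^4m^2N.$$
Checking the cases $N\le m$ and $N>m$ shows that $\tau^2N\le4c_1^2$. Hence
$$\mathbb E\|M\|_*\le\tau^2m\sqrt{Nq}\le48c_1\rho,\qquad\mathbb E\|M\|_F\le2c_1\tau m.\tag{10}$$

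**The queries miss the spike.** Simulate the method on the same data, answering every query over $\mathcal K_0$ instead of $\mathcal K$. The simulated queries $\phi_i$, answers $Z_i$ and output $\hat\Gamma^\circ$ depend only on $\mathcal D$.

Since $0\in\operatorname{int}\mathcal K_0\cap\operatorname{dom}\phi_i$, the subdifferential sum rule applies. It provides $U_i$ in the normal cone of $\mathcal K_0$ at $Z_i$ with $-U_i\in\partial\phi_i(Z_i)$. We take the one of least norm. Then $\langle U_i,Z_i\rangle=\rho\|U_i\|$. Suppose that
$$|\langle U_i,\Gamma_\star\rangle|\le\rho\|U_i\|\qquad\text{for all }i.\tag{11}$$
Then each $U_i$ is also normal to $\mathcal K$ at $Z_i$, so $Z_i$ is the unique minimizer of $\phi_i$ over $\mathcal K$. By induction on $i$, the true and simulated runs coincide.

Given $\mathcal D$, the variable $\langle U_i,\Gamma_\star\rangle$ is Gaussian. Its mean is at most $\|U_i\|\|M\|_*$ in absolute value, and its variance is at most $\tau^2m\|U_i\|^2$. By (10) and a union bound, (11) fails with probability at most
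$$P(\|M\|_*>\rho/2)+2e^{cs^2}e^{-\rho^2/(8\tau^2m)}\le96c_1+2e^{cs^2-s^2/18432}.$$

**The error.** Let $U$ be a $\mathcal D$-measurable matrix of unit Frobenius norm whose span contains $\hat\Gamma^\circ$. Then $\|\hat\Gamma^\circ-\Gamma_\star\|_F\ge\|\Gamma_\star\|_F-|\langle U,\Gamma_\star\rangle|$. By (10), $\mathbb E|\langle U,\Gamma_\star\rangle|\le2c_1\tau m+\tau$. So $|\langle U,\Gamma_\star\rangle|\le\tau m/4$ except with probability $8c_1+4/m$.

Choose $c_1$ and $c$ small and $C$ large, recalling that $m\ge s/2\ge C/2$. Then, with probability at least $1/2$, the event $\mathcal G$ holds and $\|\hat\Gamma-\Gamma_\star\|_F\ge\tau m/4$. By averaging, some fixed $\Theta\in\mathcal G$ gives this error with probability at least $1/2$. Finally,
$$\tau m=c_1\min\big\{\sqrt m,\ s\max\{\sqrt m/N,1/\sqrt N\}\big\},$$
which yields (4). ∎

## B Proof of the corollary and the proposition

### B.1 Proof of Corollary 1

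For $V\in\mathcal C$, the $l_1$-mass off the support of $\Gamma_\star$ is at most the mass on it. Hence $\|\operatorname{vec}V\|_1\le2\sqrt{s_\star}$ on $\mathcal T$, and $\omega\le C\sqrt{s_\star\log d}$.

Each entry of $G^TG'$ is a sum of $n$ independent products of two independent standard normal variables. Bernstein's inequality and a union bound give
$$nw_n\le2\sqrt{s_\star}\,\mathbb E\max_{i,j}|(G^TG')_{ij}|\le C\sqrt{s_\star}\big(\sqrt{n\log d}+\log d\big).$$
Now apply Theorem 1(b) with $u=\sqrt{\log d}$. ∎

### B.2 Proof of Proposition 1

If $\Gamma_\star=0$ and $\mathcal K$ is a closed convex cone, then $\|\mathcal P_{\mathcal K}Z\|_F=\sup_{V\in\mathcal T}\langle V,Z\rangle$.

(i) Here $X^TE=\sum_{t=1}^nx_{t-1}x_t^T$ with i.i.d. standard Gaussian $x_t$. Multiplying the pairs $(x_{2j},x_{2j+1})$ by independent random signs preserves the law. Averaging over these signs removes the terms with even $t$ and leaves $l=\lceil n/2\rceil$ independent products. Jensen's inequality gives $n\,\mathbb E\|\Gamma^+\|_F\ge lw_l$. The sequence $jw_j$ is subadditive, and it is nondecreasing by Jensen's inequality. Hence $lw_l\ge nw_n/2$.

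(ii) We place many rays close to a single axis, which keeps the Gaussian width small. The same device is used for a different problem in [21].

Let $\Gamma_\star=0$ and $\Sigma_e=\operatorname{diag}(I_m,\kappa I_m,\kappa I_m)$. Let $V(t,R)$ be the $3\times3$ block matrix with $tI_m$ in position $(1,3)$, $R$ in position $(2,3)$ and zeros elsewhere. Put $\mathcal K=\{V(t,R):\|R\|_*\le st\}$. On $\mathcal T$ we have $0\le t\le m^{-1/2}$, so $\omega\le1+2s\le3s$.

The first two column blocks of $X$ and the third column block of $E$ are $G_1$, $\sqrt\kappa G_2$ and $\sqrt\kappa G_3$, where the $G_i$ are independent standard Gaussian $n\times m$ matrices. Consider the events
$$\|G_1\|_F\le2\sqrt{nm},\qquad\|G_2\|\le2(\sqrt n+\sqrt m),\qquad\|G_2^TG_3\|_F\ge m\sqrt n/2.$$
Their probabilities tend to one as $m\to\infty$, uniformly in $n$. For the third, note that given $G_2$ the variable $\|G_2^TG_3\|_F^2$ has mean $m\|G_2\|_F^2$ and variance at most $2m\|G_2\|_F^4$. All three events are invariant under $G_1\mapsto-G_1$. Hence, with probability at least $1/3$, they hold together with $\langle G_1,G_3\rangle\ge0$.

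On this event, the condition $\kappa s^2\le\min\{n,m\}$ gives, for every $V=V(t,R)\in\mathcal K$,
$$\|XV\|_F=\|tG_1+\sqrt\kappa G_2R\|_F\le6t\sqrt{nm}\le6\sqrt n\|V\|_F.\tag{12}$$
Let $V_0=V(1,svv'^T)$, where $v,v'$ are the leading singular vectors of $G_2^TG_3$. This last matrix has rank at most $\min\{n,m\}$, so
$$\langle E,XV_0\rangle\ge\kappa s\|G_2^TG_3\|\ge\tfrac12\kappa s\sqrt{m\max\{n,m\}}.$$
Since $\|V_0\|_F^2=m+s^2\le2m$, the bound on $\Gamma^+=\mathcal P_{\mathcal K}(X^TE/(\kappa n))$ follows.

Optimality of $\hat\Gamma$ in the feasible direction $V_0$ gives $\langle X\hat\Gamma,XV_0\rangle\ge\langle E,XV_0\rangle$. By (12), the left side is at most $36n\sqrt m\|\hat\Gamma\|_F$. This proves the second bound, since $\sigma\sqrt{\kappa_{\max}}/\kappa_{\min}=\kappa$. ∎

## C Proof of auxiliary lemmas

### C.1 Proof of Lemma 2

We follow the usual potential argument for accelerated methods and track the tolerances. In this proof, $|\cdot|$ denotes the Frobenius norm. Let
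$$g(\Delta)=F(\Gamma_\star+\Delta)-F(\Gamma_\star)=D(\Delta)-\tfrac1n\langle\Delta,X^TE\rangle.$$
The right side of (I) is at most $\alpha|\Delta|^2/4+\alpha\xi^2/2$. Together with (II), this gives
$$g(\Delta)+2\alpha\xi^2\ge\tfrac\alpha2|\Delta|^2\qquad\text{on }\mathcal Q-\Gamma_\star.\tag{13}$$

Put $\Delta_k=\Gamma_k-\Gamma_\star$, $z_k=Z_k-\Gamma_\star$, $y=H_k-\Gamma_\star$ and $v=(1-\theta)z_k+\theta y$. All these points lie in $\mathcal Q-\Gamma_\star$. The update rules give $\Delta_{k+1}-y=\theta(z_{k+1}-v)$. Let $\ell(\cdot)=g(y)+\langle\nabla g(y),\cdot-y\rangle$.

Since $\Gamma_\star\in\mathcal B$, we have $\langle H_k-\mathcal P_{\mathcal B}H_k,\Gamma_\star-H_k\rangle\le-\operatorname{dist}^2(H_k,\mathcal B)$. Expanding the quadratic part of $g$ exactly and using (II), we obtain
$$\ell(0)\le-D(y)\le-\alpha(|y|^2-\xi^2).\tag{14}$$
The penalty has a $\beta$-Lipschitz gradient. So (III) and $\theta^2L=\alpha$ give
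$$g(\Delta_{k+1})\le\ell(\Delta_{k+1})+\tfrac\alpha2|z_{k+1}-v|^2+\tfrac{\alpha\theta}{16}\big(|z_{k+1}|^2+|v|^2+\xi^2\big).\tag{15}$$
The point $z_{k+1}$ minimizes the $\alpha$-strongly convex function $\theta\ell(z)+\frac\alpha2|z-v|^2$ over $\mathcal Q-\Gamma_\star$. Comparing it with $z=0$ gives
$$\theta\ell(z_{k+1})+\tfrac\alpha2|z_{k+1}-v|^2\le\theta\ell(0)+\tfrac\alpha2|v|^2-\tfrac\alpha2|z_{k+1}|^2.\tag{16}$$

By convexity, $\ell(\Delta_{k+1})\le(1-\theta)g(\Delta_k)+\theta\ell(z_{k+1})$ and $|v|^2\le(1-\theta)|z_k|^2+\theta|y|^2$. Combine these with (14)–(16). The total coefficient of $|y|^2$ is $\frac{\alpha\theta}2(1+\frac\theta8)-\alpha\theta<0$, so
$$g(\Delta_{k+1})+\tfrac\alpha2\big(1-\tfrac\theta8\big)|z_{k+1}|^2\le(1-\theta)g(\Delta_k)+\tfrac\alpha2\big(1+\tfrac\theta8\big)(1-\theta)|z_k|^2+2\alpha\theta\xi^2.$$
Define $\Phi_k=g(\Delta_k)+2\alpha\xi^2+\frac\alpha2(1-\frac\theta8)|z_k|^2$. By (13) and the inequality $(1+\frac\theta8)(1-\theta)\le(1-\frac\theta2)(1-\frac\theta8)$,
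$$\Phi_{k+1}\le(1-\theta/2)\Phi_k+4\alpha\theta\xi^2,\qquad\text{hence}\qquad\Phi_k\le(1-\theta/2)^k\Phi_0+8\alpha\xi^2.$$

Let $t=\max\{|\Delta_0|,\xi\}$. Condition (III) with $\Delta'=0$ gives $D(\Delta_0)\le\frac9{16}Lt^2$. With (I), this yields $\Phi_0\le(\frac9{16}L+3\alpha)t^2\le Lt^2$. Finally, (13) gives
$$|\Delta_k|^2\le\frac{2\Phi_k}\alpha\le\frac2{\theta^2}(1-\theta/2)^kt^2+16\xi^2,$$
and (3) follows by taking square roots. ∎

### C.2 Proof of Lemma 3

The first step is the standard Gaussian decoupling argument; compare [17]. Let $(P',Q')$ be an independent copy of $(P,Q)$. By Jensen's inequality, the left side is at most $\mathbb E\Psi(P^TQ-P'^TQ')$.

The two pairs $(P+P',Q+Q')/\sqrt2$ and $(P-P',Q-Q')/\sqrt2$ are again independent copies of $(P,Q)$. Substituting them and using convexity gives
$$\mathbb E\Psi(P^TQ-P'^TQ')=\mathbb E\Psi(P^TQ'+P'^TQ)\le\mathbb E\Psi(2P^TQ').$$
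Add independent centered Gaussian matrices to $P$ and $Q'$ so that the sums have the laws of $aG$ and $bG'$. Given $(P,Q')$, the product of the sums has mean $P^TQ'$. A second use of Jensen's inequality finishes the proof. ∎

### C.3 Proof of Lemma 4

We use the following result, in which $\gamma_2$ is Talagrand's functional.

**Lemma 6** ([16, Theorem 3.1]). *Let $\mathcal A$ be a set of matrices with Frobenius radius $d_F$ and spectral radius $d_2$ (the largest Frobenius and spectral norms in the set). Let $\gamma=\gamma_2(\mathcal A,\|\cdot\|)$, and let $g$ be a standard Gaussian vector. For $t>0$,*
$$P\Big(\sup_{A\in\mathcal A}\big|\|Ag\|_2^2-\mathbb E\|Ag\|_2^2\big|\ge C\big(\gamma(\gamma+d_F)+d_Fd_2\big)+t\Big)\le2\exp\Big(-c\min\Big\{\frac{t^2}{d_2^2(\gamma+d_F)^2},\frac t{d_2^2}\Big\}\Big).$$

*Proof of (5).* Take $\mathcal A=\{I_n\otimes V^T:V\in\mathcal S\}$. Then $d_F\le r\sqrt n$ and $d_2\le r$. The majorizing measure theorem gives $\gamma\le\gamma_2(\mathcal S,\|\cdot\|_F)\le C\omega(\mathcal S)$. Integrating the tail bounds the first term in (5). The second follows from the identity $2\langle GV,G'V\rangle=\|G_+V\|_F^2-\|G_-V\|_F^2$, where $G_\pm=(G\pm G')/\sqrt2$.

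*Proof of (6).* Given $G$, the process $\langle GV,G'V\rangle=\langle GVV^T,G'\rangle$ is Gaussian, and
$$\|G(VV^T-V'V'^T)\|_F\le2b\|G\|\|V-V'\|_F.$$
By the Sudakov–Fernique inequality and $0\in\mathcal S$, the conditional mean of its absolute supremum is at most $4b\|G\|\omega(\mathcal S)$. That supremum is $br\|G\|$-Lipschitz in $G'$, so its conditional $L^p$ norm is at most $Cbh\|G\|$. Finally, the $L^p$ norm of $\|G\|$ is at most $C(\sqrt n+\sqrt d)$, because $u\le\sqrt n$.

*Proof of (7).* Let $S=\sup_{V\in\mathcal T}\langle GV,G'\rangle$. As a function of $G'$, it is Lipschitz with constant $\sup_{\mathcal T}\|GV\|_F$. By (5), this constant has $L^p$ norm at most $C(\sqrt n+\omega+u)$.

The function $G\mapsto\mathbb E[S\mid G]$ is Lipschitz with constant $\mathbb E\sup_{\mathcal T}\|G'V^T\|_F$. This obeys the same bound, by (5) applied to the transposed set. Using Gaussian concentration twice gives
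$$\|S\|_{L^p}\le nw_n+Cu(\sqrt n+\omega+u)\le Cn\varepsilon_n,$$
where the last step again uses $u\le\sqrt n$. ∎

### C.4 Proof of Lemma 5

We cover the set by $e^{C\omega^2}$ cells and prove a lower bound on each cell with constant probability. Clipping singular values then lets us amplify this probability enough for a union bound. The gain in concentration from a large stable rank is a known phenomenon; see [19] for its use with a different design.

**Step 1: the spectral norm.** Put $M=\sqrt{n\beta_n}=3\sqrt{\kappa_{\max}}(\sqrt n+\sqrt d)$. By Lemma 1 and Gaussian comparison, $\mathbb E\|X\|\le M/3$. Concentration gives
$$P(\|X\|>M)\le e^{-2(\sqrt n+\sqrt d)^2}\le\min\{e^{-8},e^{-u^2}\}.\tag{17}$$

**Step 2: the cells.** If $\delta(\Delta)>\xi/8$, then (8) holds because $\beta_n\ge9\kappa_{\min}$. It remains to treat
$$\mathcal S=\{\Delta\in\xi\mathcal T:\|\Delta\|_F=\xi,\ \delta(\Delta)\le\xi/8\}.$$
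Choose a maximal $\xi/8$-separated subset $\{\Delta_i\}$ of $\mathcal S$. By Sudakov minoration, it has at most $e^{C\omega^2}$ elements. The cells $\mathcal S_i=\{\Delta\in\mathcal S:\|\Delta-\Delta_i\|_F\le\xi/8\}$ cover $\mathcal S$.

Write $\Delta^\flat=\mathcal P_{2\mathcal B}\Delta$ and $U_i=\Delta_i^\flat$. Then $\|U_i\|\le2B$ and $\|U_i\|_F\le\xi$. For $\Delta\in\mathcal S_i$ we have $\|\Delta-U_i\|_F\le\xi/4$, and therefore
$$\langle\Delta,U_i\rangle\ge\tfrac34\xi^2.\tag{18}$$

**Step 3: a bound with constant probability.** Fix $i$, use the representation (9), and put $\Lambda=GU_i$. Then
$$\mathbb EX^T\Lambda=n\sqrt{\kappa_{\min}}\,U_i,\qquad\operatorname{Cov}(\operatorname{vec}\Lambda)\preceq4B^2I,\qquad\mathbb E\|\Lambda\|_F^2\le n\xi^2.$$
Lemma 3 and the hypothesis $\xi\ge C_0\sqrt\kappa Bw_n$ give
$$\mathbb E\sup_{\Delta\in\xi\mathcal T}\langle\Delta,\mathbb EX^T\Lambda-X^T\Lambda\rangle\le4\sqrt{\kappa_{\max}}\,B\xi\,nw_n\le\frac4{C_0}n\sqrt{\kappa_{\min}}\,\xi^2.$$
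This supremum is nonnegative. By Markov's inequality and (17), the following three bounds hold together with probability at least $1-16/C_0-1/9-e^{-8}>1/2$:

- the supremum is at most $n\sqrt{\kappa_{\min}}\,\xi^2/4$;
- $\|\Lambda\|_F\le3\sqrt n\,\xi$;
- $\|X\|\le M$.

On this event, (18) gives $\langle X\Delta,\Lambda\rangle\ge n\sqrt{\kappa_{\min}}\,\xi^2/2$ for all $\Delta\in\mathcal S_i$. By the Cauchy–Schwarz inequality,
$$\inf_{\Delta\in\mathcal S_i}\|X\Delta\|_F\ge\mu:=\tfrac16\sqrt{n\kappa_{\min}}\,\xi.\tag{19}$$

**Step 4: amplification.** Define
$$\psi_i(X)=\inf_{\Delta\in\mathcal S_i}\big\{\|X\Delta^\flat\|_F+M\delta(\Delta)\big\}.$$
Whenever $\|X\|\le M$, we have
$$\|X\Delta\|_F\le\|X\Delta^\flat\|_F+M\delta(\Delta)\le\|X\Delta\|_F+2M\delta(\Delta).\tag{20}$$
By (19) and the first inequality in (20), the median of $\psi_i(X)$ is at least $\mu$.

Since $\|\Delta^\flat\|\le2B$, the function $\psi_i$ is $2B$-Lipschitz in the Frobenius norm, however large $\xi$ is. By Lemma 1, $\psi_i(X)$ is thus a $2B\sqrt{\kappa_{\max}}$-Lipschitz function of a standard Gaussian vector. Using $\xi\ge C_0\sqrt\kappa B(\omega+u)/\sqrt n$, we obtain
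$$P\big(\psi_i(X)<\mu/2\big)\le\exp\Big(-\frac{n\xi^2}{1152\,\kappa B^2}\Big)\le\exp\Big(-\frac{C_0^2(\omega+u)^2}{1152}\Big).$$
For large $C_0$, the sum of these probabilities over all cells is at most $e^{-u^2}$.

Together with (17) and the second inequality in (20), this shows that with probability at least $1-2e^{-u^2}$ we have $\|X\|\le M$ and
$$\|X\Delta\|_F+2M\delta(\Delta)\ge\mu/2\qquad\text{for all }\Delta\in\mathcal S.$$
Since $(a+2b)^2\le5(a^2+b^2)$, it follows that
$$\|X\Delta\|_F^2+M^2\delta(\Delta)^2\ge\frac{\mu^2}{20}=\frac{n\kappa_{\min}\xi^2}{720}=2n\alpha\xi^2.$$
Dividing by $n$ gives (8). ∎
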